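# A Universal Limit Theorem for Data Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

The data Shapley value of a training point depends on the other points, on their number $m$, and on the learning algorithm. The distributional Shapley value removes the first dependence and keeps the other two. Known limit theorems in $m$ require the learner to be a smooth function of its data.

We prove a limit theorem that assumes nothing about how the learner works. Suppose only that its performance on $k$ samples follows a scaling law, up to a root-mean-square error of $O(k^{-1/2})$. For almost every distribution at which this holds, both Shapley values, multiplied by $m/\log m$, converge to the influence function of the limiting performance. Convergence holds for every group of points, and for individual points under a mild condition. Algorithms with the same population behavior therefore price data alike to leading order. We also characterize the weightings of marginal contributions that have this property. The Shapley weighting has it, while leave-one-out and Banzhaf do not.

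## 1 Introduction

A price for data is useful only if it survives a change of owner. Someone who buys a record will combine it with a different data set, of a different size, and train on it with different software. A theory of data valuation should say which part of the record's value is unaffected by these changes.

Data Shapley [GZ19, JDW+19] divides the performance of a model among its training points. Ghorbani, Kim and Zou [GKZ20] argued that value should be a property of a point within a population, and defined the distributional Shapley value by averaging over data sets of size $m$. Their value still depends on $m$ and on the learning algorithm, and they proposed reducing the dependence on the algorithm as an open direction.

The difficulty is that marginal contributions are small. One point among $k$ typically changes performance by about $1/k$. Two reasonable algorithms for the same problem can differ by $1/\sqrt k$, which is far larger. So there is no evident reason for their values to agree, or even to converge.

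We show that they do. Under a hypothesis on the learning curve alone, for almost every distribution $\mathcal D$,

$$\text{Shapley value of } z\;\approx\;\frac{\log m}{m}\,I_{\mathcal D}(z),$$

where $I_{\mathcal D}$ is the influence function of the learner's limiting performance.

### Our contributions

**Conceptual.** Section 2 states the limit theorem (Theorem 2.4). The learner may be discontinuous, randomized, unstable, or slow to converge. Its limiting performance is not assumed to be differentiable: the existence of $I_{\mathcal D}$ is part of the conclusion.

**Technical.** Regularity of a learning curve in the sample size turns out to force regularity in the distribution. What is left of the algorithm at sample size $k$ is an oscillation in the distribution, of wavelength about $k^{-1/2}$. In Section 3 we show that the Shapley average cancels these oscillations as a martingale would. We characterize all weightings that do so. We also show that "almost every" cannot be dropped, and that the scaling law cannot be weakened to a polynomial rate of convergence.

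**Applied.** Section 4 considers a broker who does not know the buyer's algorithm. We give a finite-sample bound on their disagreement and apply the theory to nonsmooth regularized learners, including support vector machines.

### Related works

The closest result is due to Tamine, Heymann, Vono and Loiseau [THVL26]. They identify the leading term of order $(\log m)/m$ when performance is a function of a kernel mean embedding with bounded Lipschitz gradient. Liu, Lee, Zhang and Tang [LLZT26] obtain a population limit in a different normalization, where the potential changes with $m$, again under smoothness. Both results hold at every distribution meeting their assumptions and come with rates, so ours does not subsume them. Ours needs neither smoothness nor any representation of the learner.

Marginal contributions were analyzed as U-statistics in [KZ22], and their decay with sample size was studied in [CJHZ24]. Valuation when the algorithm is not fixed was considered in [YGZ19]. Influence functions come from robust statistics [Ham74] and were applied to training data in [KL17].

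Our proof draws on older ideas. That irregular behavior of estimators is confined to null sets of parameters goes back to Le Cam [LC53], and van der Vaart [vdV91] derived differentiability of a functional from the existence of regular estimators. The use of dyadic martingales for rough derivatives follows Makarov [Mak90]. Our extrapolation step is an elementary relative of Turán's inequalities for exponential sums.

## 2 Intrinsic Data Valuation

### Preliminaries

Let $\mathcal Z$ be a standard Borel space. Data sets are finite multisets. A *potential* is a measurable function $U:\mathcal Z^*\to[0,1]$ that ignores the order of its inputs. For a randomized learner, $U(S)$ is the expected performance after training on $S$.

The data Shapley value $\phi(z;B)$ of $z\in B$, with $|B|=m$, is the expectation of $U(S\cup\{z\})-U(S)$, where $S$ consists of the points preceding $z$ in a uniformly random order of $B$. The distributional Shapley value is $\nu_m(z)=\mathbb E_{B\sim\mathcal D^{m-1}}\,\phi(z;B\cup\{z\})$. By [GKZ20],

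$$\nu_m(z)=\frac1m\sum_{k=1}^m\Delta_k(z),\qquad \Delta_k(z)=\mathbb E_{S\sim\mathcal D^{k-1}}\big[U(S\cup\{z\})-U(S)\big].$$

With $H_m=\sum_{k\le m}1/k$, define the normalized values

$$\bar\phi=\frac m{H_m}\,\phi,\qquad \bar\nu_m=\frac m{H_m}\,\nu_m .$$

We occasionally use two stability notions from [GKZ20]. The potential is *$\beta(k)$-deletion stable* if $|U(S\cup\{z\})-U(S)|\le\beta(k)$ whenever $|S|=k-1$. It is *$\beta(k)$-Lipschitz stable* for a Borel metric $d$ if, for all such $S$, $|U(S\cup\{z\})-U(S\cup\{z'\})|\le\beta(k)\,d(z,z')$.

### 2.1 The limiting value

**Definition 2.1 (Scaling law).** $U$ *obeys a scaling law at* $\mathcal D$ if there is a function

$$f(x)=\Phi+\sum_{l=1}^r a_l\,x^{-\gamma_l}(\log x)^{b_l},$$

with $r\ge0$, real $a_l$, exponents $\gamma_l>0$ and integers $b_l\ge0$, such that

$$\mathbb E_{S\sim\mathcal D^k}\big(U(S)-f(k)\big)^2=O(1/k).$$

Write $\mathcal S(U)$ for the set of such $\mathcal D$, and $\Phi_U(\mathcal D)$ for the limiting performance $\Phi$.

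All parameters, including the implied constant, may depend on $\mathcal D$ arbitrarily. The case $r=0$ covers every learner whose performance converges at rate $k^{-1/2}$ in root mean square. The other terms allow slower, power-law learning curves. For an $O(1/k)$-deletion stable potential the variance is $O(1/k)$ by the Efron–Stein inequality, so the condition concerns only the expected learning curve.

For bounded $\chi:\mathcal Z\to\mathbb R$, the *tilt* $\mathcal D^\chi$ is the distribution with density proportional to $e^\chi$ with respect to $\mathcal D$. For example, tilting by $\theta\mathbf 1_A$ changes the proportion of the group $A$. Fix a refining sequence of finite partitions that generates the Borel sets. Let $\mathcal X$ be the countable set of rational-valued functions that are constant on the cells of one of these partitions. It is dense in every $L^2(\mathcal D)$.

**Definition 2.2 (Almost every distribution).** A set of distributions is *negligible* if it is covered by Borel sets $N_\chi$, $\chi\in\mathcal X$, such that $\{\theta\in\mathbb R:\mathcal D^{\theta\chi}\in N_\chi\}$ has Lebesgue measure zero for every $\mathcal D$. "Almost every" means outside a negligible set.

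This adapts Aronszajn's null sets [Aro76]. On a finite universe, negligible sets have Lebesgue measure zero in the simplex. They also have probability zero under standard nonparametric priors (Appendix A).

**Definition 2.3 (Influence function).** A function $\Psi$, defined on a measurable set containing $0$, has *approximate derivative* $a$ at $0$ if, for every $\varepsilon>0$, the set where it is defined and $|\Psi(\theta)-\Psi(0)-a\theta|\le\varepsilon|\theta|$ has density one at $0$. A function $I\in L^2(\mathcal D)$ is the *influence function* of $\Phi_U$ at $\mathcal D$ if, for every $\chi\in\mathcal X$, the map $\theta\mapsto\Phi_U(\mathcal D^{\theta\chi})$ has approximate derivative $\mathbb E_{\mathcal D}[I\chi]$ at $0$.

An influence function is unique and has mean zero. When the scaling law is locally uniform, the derivatives are ordinary ones (Proposition 4.3).

Finally, say that a point $z$ *has substitutes* if, for every $\varepsilon>0$,

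$$\mathcal D\big\{z':\ \limsup_k\,k\,|\Delta_k(z)-\Delta_k(z')|\le\varepsilon\big\}>0 .$$

Every atom of $\mathcal D$ has substitutes. So does every point of the support, if $U$ is $O(1/k)$-Lipschitz stable for a separable metric.

**Theorem 2.4 (Universal limit).** *Let $U$ be any potential. For almost every $\mathcal D\in\mathcal S(U)$, the functional $\Phi_U$ has an influence function $I_{\mathcal D}$ at $\mathcal D$, and the following hold for $B\sim\mathcal D^m$ as $m\to\infty$.*

*(a) For every bounded measurable $\chi$,*

$$\mathbb E_{\mathcal D}[\chi\bar\nu_m]\to\mathbb E_{\mathcal D}[\chi I_{\mathcal D}],\qquad \frac1m\sum_{z\in B}\chi(z)\bar\phi(z;B)\to\mathbb E_{\mathcal D}[\chi I_{\mathcal D}]\ \text{ in mean square.}$$

*(b) If $\mathcal D$-almost every point has substitutes, then $\bar\nu_m\to I_{\mathcal D}$ almost everywhere and in $L^1(\mathcal D)$, and*

$$\mathbb E\,\frac1m\sum_{z\in B}\big|\bar\phi(z;B)-I_{\mathcal D}(z)\big|\to0 .$$

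*(c) Suppose $U$ is $O(1/k)$-deletion stable and $O(1/k)$-Lipschitz stable for a compact metric. If $B$ consists of the first $m$ terms of an i.i.d. sequence, then $\max_{z\in B}|\bar\phi(z;B)-I_{\mathcal D}(z)|\to0$ almost surely.*

The proof is in Section 3. For discrete distributions, part (b) needs no stability assumption.

**Corollary 2.5 (Independence of the algorithm).** *Let $U,U'$ be potentials. For almost every $\mathcal D\in\mathcal S(U)\cap\mathcal S(U')$ with $\Phi_U(\mathcal D)=\Phi_{U'}(\mathcal D)$, the limits in Theorem 2.4 are the same for $U$ and $U'$.*

*Proof.* Let $\mathcal A$ be the set of these distributions. By the Lebesgue density theorem, for almost every $\mathcal D\in\mathcal A$ and every $\chi\in\mathcal X$, the set $\{\theta:\mathcal D^{\theta\chi}\in\mathcal A\}$ has density one at $0$. The two approximate derivatives then coincide. ∎

**Example: mean estimation.** Let $\mathcal D$ be Bernoulli$(p)$, and score an estimate $\hat p\in[0,1]$ by $1-(\hat p-q)^2$ for a fixed target $q\in[0,1]$. Take any estimator with mean squared error $O(1/k)$, such as the sample mean rounded to a grid of width about $k^{-1/2}$. For almost every $p$, the normalized value of $z$ tends to $-2(p-q)(z-p)$.

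### 2.2 Two stability estimates

**Different data sets yield similar values.** The first estimate holds at every distribution and needs no scaling law. Let $\sigma_k^2$ be the variance of $U(S)$ for $S\sim\mathcal D^k$.

**Theorem 2.6.** *Let $B=(z_1,\dots,z_m)\sim\mathcal D^m$ and $W=m\phi(z_1;B)-m\nu_m(z_1)$.*

*(a) For every potential, $\|W\|_2\le\sigma_m+2\sum_{k<m}\sigma_k/\sqrt{m-k}$. If $\sigma_k\le\sigma/\sqrt k$ for all $k$, then $\|W\|_2\le8\sigma$.*

*(b) If $U$ is $(\beta/k)$-deletion stable, then $\Pr[|W|>t]\le2\exp(-t^2/16\beta^2)$.*

The proof is in Appendix B.

**Nearby distributions yield similar scaling laws.** Let $\mathcal S_n(U)$ be the set of $\mathcal D$ that admit a scaling law with

$$r\le n,\qquad |a_l|\le n,\qquad \gamma_l\in[1/n,n],\qquad b_l\le n,\qquad \mathbb E\big(U(S)-f(k)\big)^2\le n^2/k\ \text{ for all }k\ge1 .$$

Then $\mathcal S(U)=\bigcup_n\mathcal S_n(U)$. Put $c=1/(2n)$. From now on, $C$ denotes constants depending only on $n$.

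Distributions at distance $h$ are hard to distinguish from fewer than $h^{-2}$ samples, so their learning curves nearly agree up to that size. The next lemma extends the agreement to all larger sizes.

**Lemma 2.7.** *Let $\mathcal D,\tilde{\mathcal D}\in\mathcal S_n(U)$ have scaling laws $f,\tilde f$ as above. Suppose $\int(d\tilde{\mathcal D}/d\mathcal D)^2\,d\mathcal D\le e^{2h^2}$, where $0<h\le1$. Then $\delta=f-\tilde f$ satisfies*

$$|\delta(\infty)|\le Ch,\qquad |\delta(x)-\delta(\infty)|\le Ch\,(xh^2)^{-c}\quad\text{for all }x\ge h^{-2}.$$

*Proof.* For an integer $k\le h^{-2}$, the likelihood ratio of $k$ samples has second moment at most $e^2$. By Cauchy–Schwarz,

$$|\delta(k)|\le\mathbb E_{\tilde{\mathcal D}^k}|U-f(k)|+\mathbb E_{\tilde{\mathcal D}^k}|U-\tilde f(k)|\le(e+1)\,n/\sqrt k .$$

Since $|\delta'(x)|\le C/x$ for $x\ge1$, it follows that

$$|\delta(x)|\le C/\sqrt x\qquad\text{for real }x\in[1,h^{-2}].\tag{1}$$

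Put $R=2n(n+1)$. If $h>2^{-R-1}$, the lemma follows from $|\delta(\infty)|\le1$ and $|\delta(x)-\delta(\infty)|\le Cx^{-c}$. Assume now that $h\le2^{-R-1}$.

Given $x\ge h^{-2}$, write $x=4^ix_0$ with $i\ge0$ and $x_0\in(h^{-2}/4,h^{-2}]$. Set $u_j=\delta(4^jx_0)$ for $j\ge-R$. By (1), $|u_j|\le Ch$ for $-R\le j\le0$.

Let $T$ be the shift on sequences, and let $v=(T-1)u$. Each of the at most $2n$ nonconstant terms of $\delta$ contributes to $u_j$ a polynomial in $j$ of degree at most $n$, times $4^{-\gamma j}$. Such a term is annihilated by $(T-4^{-\gamma})^{n+1}$. Hence

$$\prod_{l=1}^R(T-\rho_l)\,v=0\qquad\text{for some }\rho_l\in[0,4^{-2c}].$$

Let $v^{(l)}=\prod_{s>l}(T-\rho_s)\,v$. Then $v^{(0)}=0$, $v^{(R)}=v$, and

$$v^{(l)}_{j+1}=\rho_l\,v^{(l)}_j+v^{(l-1)}_j .$$

For $l\ge1$, the initial value $v^{(l)}_{-R}$ is a bounded linear combination of $u_{-R},\dots,u_0$, so it is $O(h)$. Since $\rho_l4^c\le4^{-c}<1$, induction on $l$ gives $|v^{(l)}_j|\le Ch\,4^{-cj}$.

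Summing $v_j$ over $j\ge0$ gives $|\delta(\infty)|\le|u_0|+Ch\le Ch$. Summing over $j\ge i$ gives the second bound, because $4^i\ge xh^2$. ∎

## 3 Averaging over Sample Sizes

### 3.1 Values as slopes

Fix $\mathcal D$ and $\chi$ with $|\chi|\le1$. Write

$$\mathcal D_\theta=\mathcal D^{\theta\chi},\qquad \kappa(\theta)=\log\mathbb E_{\mathcal D}\,e^{\theta\chi},\qquad F_k(\theta)=\mathbb E_{S\sim\mathcal D_\theta^k}\,U(S).$$

Let $s_\theta=\sum_{z\in S}(\chi(z)-\kappa'(\theta))$ be the score. For any constant $a$, differentiation gives

$$F_k'(\theta)=\mathbb E_\theta[(U-a)s_\theta],\qquad F_k''(\theta)=\mathbb E_\theta\big[(U-a)(s_\theta^2-k\kappa''(\theta))\big].\tag{2}$$

By symmetry of $U$, the first expression equals $k\operatorname{Cov}_\theta(\Delta_k,\chi)$, with $\Delta_k$ computed at $\mathcal D_\theta$. Therefore

$$\operatorname{Cov}_\theta(\bar\nu_m,\chi)=\frac1{H_m}\sum_{k\le m}\frac{F_k'(\theta)}k .\tag{3}$$

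Since $0\le\kappa''\le1$, Taylor's theorem shows that the likelihood ratio $\Lambda=d\mathcal D_t^k/d\mathcal D_\theta^k$ satisfies, for $q\ge1$,

$$\mathbb E_\theta\Lambda^q=e^{k[\kappa(\theta+q(t-\theta))-q\kappa(t)+(q-1)\kappa(\theta)]}\le e^{kq^2(t-\theta)^2/2}.\tag{4}$$

Fix $n$, let $E=\{\theta\in[0,1]:\mathcal D_\theta\in\mathcal S_n(U)\}$, and choose a scaling law $f_\theta$ for each $\theta\in E$. By (4) and Lemma 2.7, the map $\theta\mapsto\Phi_U(\mathcal D_\theta)$ is $C$-Lipschitz on $E$. Extend it to a $C$-Lipschitz function $\Psi$ on $[0,1]$.

**Lemma 3.1.** *(i) If $\theta\in E$ and $|t-\theta|\le k^{-1/2}$, then*

$$|F_k(t)-f_\theta(k)|\le C/\sqrt k,\qquad |F_k'(t)|\le C,\qquad |F_k''(t)|\le C\sqrt k .$$

*(ii) Let $[a,b]\subseteq[0,1]$ have length $h\ge k^{-1/2}$, and suppose each endpoint is within $k^{-1/2}$ of a point of $E$. Then*

$$\left|\frac{F_k(b)-F_k(a)}h-\frac{\Psi(b)-\Psi(a)}h\right|\le C(kh^2)^{-c}.$$

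*Proof.* For any function $Y$ of the sample, two applications of Cauchy–Schwarz give

$$\big|\mathbb E_t[(U-f_\theta(k))Y]\big|\le\frac n{\sqrt k}\,(\mathbb E_t\Lambda Y^2)^{1/2}\le\frac n{\sqrt k}\,(\mathbb E_\theta\Lambda^3)^{1/4}\,(\mathbb E_tY^4)^{1/4}.$$

The factor involving $\Lambda$ is bounded, by (4). Take $Y=1$, $Y=s_t$ and $Y=s_t^2-k\kappa''(t)$. The score is a sum of $k$ independent bounded centered variables, so these have $L^4$ norms $1$, $O(\sqrt k)$ and $O(k)$. With (2), this proves (i).

For (ii), choose $a',b'\in E$ within $k^{-1/2}$ of $a,b$. Apply (i), and then Lemma 2.7 with $\min(3h,1)$ in place of $h$:

$$\begin{aligned}F_k(b)-F_k(a)&=f_{b'}(k)-f_{a'}(k)+O(k^{-1/2})\\&=\Psi(b')-\Psi(a')+O\big(h(kh^2)^{-c}+k^{-1/2}\big).\end{aligned}$$

Replacing $a',b'$ by $a,b$ costs another $O(k^{-1/2})$. Finally, $k^{-1/2}\le h(kh^2)^{-c}$ because $c\le1/2$. ∎

Thus $F_k'$ is nearly constant on scales well below $k^{-1/2}$, and has nearly the same averages as $\Psi'$ on scales well above it. It need not be close to $\Psi'$ pointwise.

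### 3.2 Cancellation across scales

Call $j(k)=\lfloor\log_4k\rfloor$ the *scale* of $k$. For a probability vector $(\pi_{m,k})_{k\le m}$, let

$$\eta_m=\max_j\sum_{k:\,j(k)=j}\pi_{m,k}$$

be the largest weight on one scale. The Shapley weights $\pi_{m,k}=1/(kH_m)$ have $\eta_m\le3/H_m$.

**Proposition 3.2.** *If $\eta_m\to0$, then $\sum_k\pi_{m,k}F_k'\to\Psi'$ in measure on $E$. For the Shapley weights, the convergence holds almost everywhere on $E$.*

*Proof.* Let $g_k$ be $F_k'$ truncated to $[-C,C]$, with $C$ from Lemma 3.1(i). Let $P_i$ be the operator that averages over the dyadic intervals of length $2^{-i}$ in $[0,1]$. Fix an integer $L\ge1$ and define

$$M_k=\big(P_{j(k)+L}-P_{j(k)-L}\big)g_k\quad\text{if }j(k)\ge L,\qquad M_k=0\quad\text{otherwise.}$$

*Step 1: $M_k$ captures the error.* Let $\theta\in E$ be a density point of $E$ at which $\Psi$ is differentiable. Almost every point of $E$ qualifies. Write $j=j(k)$, and let $J$ be the dyadic interval of length $2^{L-j}$ containing $\theta$.

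For large $k$, every point of $J$ is within $k^{-1/2}$ of a point of $E$. Otherwise $E$ would miss at least a fraction $2^{-L-1}$ of $J$, which cannot happen infinitely often at a density point. So $g_k=F_k'$ on $J$, and Lemma 3.1 gives

$$|F_k'(\theta)-P_{j+L}g_k(\theta)|\le C2^{-L},\qquad |P_{j-L}g_k(\theta)-P_{j-L}\Psi'(\theta)|\le C4^{-cL}.$$

Moreover, $P_{j-L}\Psi'(\theta)$ is the difference quotient of $\Psi$ over $J$, so it tends to $\Psi'(\theta)$. Hence

$$\limsup_{k\to\infty}\big|F_k'(\theta)-\Psi'(\theta)-M_k(\theta)\big|\le C4^{-cL}.\tag{5}$$

*Step 2: the $M_k$ cancel.* Put $X_j=\sum_{k:\,j(k)=j}\pi_{m,k}\,g_k$. Then

$$\sum_k\pi_{m,k}M_k=\sum_{l=-L+1}^{L}\ \sum_{j\ge L}(P_{j+l}-P_{j+l-1})X_j .$$

For fixed $l$, the inner summands are martingale differences at distinct levels, so they are orthogonal in $L^2[0,1]$. Since $\sum_j\|X_j\|_2^2\le C\eta_m$, we obtain

$$\Big\|\sum_k\pi_{m,k}M_k\Big\|_2\le CL\sqrt{\eta_m}.\tag{6}$$

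The weight of each fixed $k$ tends to zero. So (5) and (6), followed by $L\to\infty$, prove convergence in measure.

For the Shapley weights, the squares of the bounds in (6) are summable along $m_s=4^{s^2}$. Therefore $H_m^{-1}\sum_{k\le m}M_k/k\to0$ almost everywhere along this sequence. The $M_k$ are uniformly bounded and $H_{m_{s+1}}/H_{m_s}\to1$, so the same holds along all $m$. Combine this with (5) and let $L\to\infty$. ∎

*Proof of Theorem 2.4.* For $\chi\in\mathcal X$, let $N_\chi$ consist of those $\mathcal D\in\mathcal S(U)$ for which $\operatorname{Cov}(\bar\nu_m,\chi)$ fails to converge to an approximate derivative of $\theta\mapsto\Phi_U(\mathcal D^{\theta\chi})$ at $0$. This set is Borel (Appendix A).

At almost every point of $E$, the approximate derivative exists and equals $\Psi'$. Rescale $\chi$ so that $|\chi|\le1$, cover $\mathbb R$ by unit intervals, and take a union over $n$. Then (3) and Proposition 3.2 show that $N_\chi$ meets every curve $\theta\mapsto\mathcal D^{\theta\chi}$ in a null set of parameters. Fix $\mathcal D\in\mathcal S(U)$ outside the negligible set $\bigcup_\chi N_\chi$.

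(a) The scaling law gives $\sigma_k\le\sigma/\sqrt k$ for some $\sigma$. Cauchy–Schwarz in (2), with $\chi=\Delta_k$, gives $\operatorname{Var}\Delta_k\le\sigma_k^2/k\le\sigma^2/k^2$. Thus $\bar\nu_m$ has standard deviation at most $\sigma$. Its mean telescopes to $(\mathbb EU(B)-U(\emptyset))/H_m$, which tends to zero.

The sequence $\bar\nu_m$ is therefore bounded in $L^2(\mathcal D)$, and its inner products with the dense set $\mathcal X$ converge. So it converges weakly to some $I_{\mathcal D}$, which is the influence function by the choice of $\mathcal D$. This proves the first claim.

In the second claim, replacing $\bar\phi$ by $\bar\nu_m$ costs at most $8\sigma\|\chi\|_\infty/H_m$ in $L^2$, by Theorem 2.6(a). What remains is an i.i.d. average with mean $\mathbb E[\chi\bar\nu_m]$ and variance $O(1/m)$.

(b) Suppose $z$ has substitutes, and let $\varepsilon>0$. On a set of $z'$ of positive measure, $\limsup_m|\bar\nu_m(z)-\bar\nu_m(z')|\le\varepsilon$. Hence there are $m_0$ and a set $A$ of positive measure with

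$$|\bar\nu_m(z)-\bar\nu_m(z')|\le2\varepsilon\qquad\text{for all }z'\in A,\ m\ge m_0 .$$

The average of $\bar\nu_m$ over $A$ converges, by (a). So the upper and lower limits of $\bar\nu_m(z)$ are finite and differ by at most $4\varepsilon$. As $\varepsilon$ is arbitrary, $\bar\nu_m(z)$ converges.

Boundedness in $L^2$ upgrades almost everywhere convergence to $L^1$ convergence and identifies the limit as $I_{\mathcal D}$. Theorem 2.6(a) transfers the conclusion to $\bar\phi$.

(c) The functions $\bar\nu_m$ share a Lipschitz constant. By the proof of (b), they converge at every point of the compact support of $\mathcal D$, and hence uniformly there. By Theorem 2.6(b),

$$\Pr\Big[\max_{z\in B}|\bar\phi(z;B)-\bar\nu_m(z)|>\varepsilon\Big]\le2m\exp(-\varepsilon^2H_m^2/16\beta^2).$$

This is summable in $m$, so the Borel–Cantelli lemma completes the proof. ∎

### 3.3 Other weightings, and sharpness

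Many alternatives to the Shapley value have distributional versions of the form $\sum_kw_{m,k}\Delta_k$, with $w_{m,k}\ge0$. Normalize the weights so that $\pi_{m,k}=w_{m,k}/k$ sums to one. The covariance of the value with $\chi$ is then $\sum_k\pi_{m,k}F_k'$.

Call the weighting *universal* if, for all $U$, $\mathcal D$ and bounded $\chi$, this covariance converges to the approximate derivative of $\Phi_U(\mathcal D_\theta)$, in measure on bounded subsets of $\{\theta:\mathcal D_\theta\in\mathcal S(U)\}$.

**Theorem 3.3.** *A weighting is universal if and only if $\eta_m\to0$. Otherwise universality already fails for an $O(1/k)$-deletion stable potential on $\{0,1\}$ that converges uniformly to a constant at rate $k^{-1/2}$.*

Sufficiency is Proposition 3.2. Necessity is proved in Appendix C.

Leave-one-out puts all its weight on $k=m$, and the Banzhaf value [WJ23] concentrates near $k=m/2$. Neither is universal. For Beta$(\alpha,\beta)$ Shapley [KZ22], the weight $\pi_{m,k}$ is proportional, up to constant factors, to $k^{\beta-2}(m-k+1)^{\alpha-1}$. It is therefore universal exactly when $\beta=1$.

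**Proposition 3.4.** *Let $\mathcal Z=\{0,1\}$, and let $\mathcal D$ be Bernoulli$(p)$.*

*(a) There is an $O(1/k)$-deletion stable potential with $|U(S)-\frac12|=O(|S|^{-1/2})$ for which $\bar\nu_m\not\to I_{\mathcal D}=0$ at every dyadic rational $p\in(0,1)$.*

*(b) For each $\gamma\in(0,\frac12)$, there is an $O(1/k)$-deletion stable potential with $|U(S)-\frac12|=O(|S|^{-\gamma})$ for which $\bar\nu_m$ has no limit, for almost every $p$.*

The proof is in Appendix C. Part (a) shows that the exceptional set is needed. Part (b) shows that stability and a polynomial rate cannot replace the scaling law.

## 4 Case Study: Pricing Data for an Unknown Learner

A broker computes prices with a potential $U$, while a buyer trains with $U'$. Both algorithms solve the same population problem. Theorem 2.6 controls the effect of the buyer's particular data set. The next theorem controls the effect of the buyer's algorithm at a finite sample size.

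**Theorem 4.1.** *Let $|\chi|\le1$. Suppose that $\mathcal D_\theta\in\mathcal S_n(U)\cap\mathcal S_n(U')$ and $\Phi_U(\mathcal D_\theta)=\Phi_{U'}(\mathcal D_\theta)$ for all $\theta\in[0,1]$. If $\theta$ is uniform on $[0,1]$, then for all $m$ and $\varepsilon>0$,*

$$\Pr_\theta\Big[\big|\mathbb E_{\mathcal D_\theta}[\chi\,(\bar\nu^U_m-\bar\nu^{U'}_m)]\big|>\varepsilon\Big]\le2m^{-\varepsilon^2/C}.$$

*Proof.* Let $g_k$ be the difference of the two functions $F_k'$, and put $G=\sum_{k\le m}g_k/k$. By (3), the quantity inside the absolute value equals $(G(\theta)+O(1))/H_m$.

Apply Lemma 3.1 to both potentials, with $E=[0,1]$ and the same $\Psi$. For $j=j(k)$, it gives

$$|P_ig_k|\le C4^{-c(j-i)}\quad(i\le j),\qquad |g_k-P_ig_k|\le C2^{j-i}\quad(i\ge j).$$

Consequently $|P_0G|\le C$, and

$$\|(P_i-P_{i-1})G\|_\infty\le C\sum_{j\le j(m)}4^{-c|i-j|}.$$

The squares of these bounds sum over $i$ to at most $CH_m$. Azuma's inequality gives $\Pr[|G-P_0G|>t]\le2\exp(-t^2/CH_m)$. Absorb the additive constants by enlarging $C$, take $t=\varepsilon H_m$, and use $H_m\ge\log m$. ∎

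**Regularized learners.** Let $\ell(w,z)$ be convex and $K$-Lipschitz in $w$, which ranges over a separable Hilbert space. Assume that it is measurable in $z$ and that $\ell(0,\cdot)$ is bounded. Let $w_S$ and $w_{\mathcal D}$ minimize the empirical and population losses plus $\frac\lambda2\|w\|^2$, for a fixed $\lambda>0$. Put $U(S)=V(w_S)$, where $V$ is Lipschitz with values in $[0,1]$.

**Proposition 4.2.** *Every distribution lies in a single $\mathcal S_n(U)$, and $\Phi_U(\mathcal D)=V(w_{\mathcal D})$. If $\ell(\cdot,z)$ is Fréchet differentiable at the one point $w_{\mathcal D}$ for almost every $z$, then almost every point has substitutes.*

The proof is in Appendix D. For the hinge loss with bounded features, the last condition holds whenever $\mathcal D$ puts no mass exactly on the margin.

Now take any other algorithm whose output satisfies $\mathbb E\|\hat w-w_{\mathcal D}\|^2=O(1/k)$. For instance, stop a solver at objective error $O(1/k)$, or quantize its output to precision $O(k^{-1/2})$. By Corollary 2.5, for almost every distribution it gives every group the same limiting price.

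**Removing data.** Valuations are usually tested by discarding points. Retaining each point $z$ with probability $e^{-\theta\chi(z)}$, for $\theta,\chi\ge0$, produces the distribution $\mathcal D^{-\theta\chi}$. The limiting price predicts the first-order effect.

**Proposition 4.3.** *Suppose $\Phi_U$ has influence function $I_{\mathcal D}$ at $\mathcal D$, and all tilts $\mathcal D^\chi$ with $|\chi|\le1$ lie in one $\mathcal S_n(U)$. Then, for every bounded measurable $\chi$,*

$$\Phi_U(\mathcal D^{\theta\chi})=\Phi_U(\mathcal D)+\theta\,\mathbb E_{\mathcal D}[\chi I_{\mathcal D}]+o(\theta).$$

*Proof.* For $\chi\in\mathcal X$, the left side is Lipschitz near $0$ by Lemma 2.7, so its approximate derivative is an ordinary derivative.

For general $\chi$, take $\chi'\in\mathcal X$. The distribution $\mathcal D^{\theta\chi}$ is the tilt of $\mathcal D^{\theta\chi'}$ by $\theta(\chi-\chi')$. For small $\theta$, the variance of $\chi-\chi'$ under all the tilts involved in (4) is at most $4\|\chi-\chi'\|_{L^2(\mathcal D)}^2$. The calculation in (4) and Lemma 2.7 therefore give

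$$\big|\Phi_U(\mathcal D^{\theta\chi})-\Phi_U(\mathcal D^{\theta\chi'})\big|\le C|\theta|\,\|\chi-\chi'\|_{L^2(\mathcal D)}.$$

Density of $\mathcal X$ finishes the proof. ∎

## 5 Discussion

For learners that obey a scaling law, the leading term of the Shapley value is determined by the point, the population, and the limiting performance. This answers, at leading order, the question of [GKZ20] about dependence on the algorithm. It also gives the Shapley weighting a statistical justification separate from its axioms: it spreads its weight over enough scales for artifacts of the algorithm to cancel.

The result has limits. Convergence is on a logarithmic scale, and we make no claim that it is visible at small sample sizes. The influence function can vanish, for example when the limiting performance is locally constant or is already maximal. In that case the theorem says only that values are $o((\log m)/m)$. No universality is possible at order $1/m$: adding $g(z)$ to $U(\{z\})$ changes $m\nu_m(z)$ by $g(z)-\mathbb Eg$ for all $m\ge2$, without affecting larger training sets.

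The exceptional set also depends on the potential, and so on the evaluation metric. It would be useful to have a test, from samples alone, of whether a given distribution is close to exceptional.

## A Measurability and Negligible Sets

The parameters allowed in $\mathcal S_n(U)$, with $\Phi\in[0,1]$, form a compact set. Hence $\mathcal D\in\mathcal S_n(U)$ exactly when, for every $k_0$, the infimum of $\max_{k\le k_0}k\,\mathbb E(U-f(k))^2$ over a countable dense set of parameters is at most $n^2$. So $\mathcal S_n(U)$ is Borel, as is the function $\Phi_U(\mathcal D)=\lim_k\mathbb E_{\mathcal D^k}U$. The density conditions in Definition 2.3 and Corollary 2.5 can be tested with rational radii and rational $\varepsilon$. They are Borel by Fubini's theorem.

Consider a prior under which, for each of our partitions, the vector of cell masses has a density on the simplex, conditionally on the distributions within the cells. Examples are Dirichlet processes whose base measure charges every cell, and Pólya trees built on these partitions. A tilt by $\theta\chi$, with $\chi\in\mathcal X$, translates the log-ratios of the cell masses and leaves the distributions within cells unchanged. By Fubini's theorem, each $N_\chi$ has prior probability zero.

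## B Proof of Theorem 2.6

(a) For $1\le k<m$, let $Y_k$ be the average of $U$ over the $k$-subsets of indices that contain $1$, minus its average over those that do not. Then

$$m\phi(z_1;B)=U(B)-U(\emptyset)+\sum_{k<m}Y_k,\qquad m\nu_m(z_1)=\mathbb E[m\phi(z_1;B)\mid z_1].$$

It suffices to show that $\|Y_k-\mathbb E[Y_k\mid z_1]\|_2^2\le4\sigma_k^2/(m-k)$.

Take the Hoeffding decomposition $U(z_S)=\sum_{T\subseteq S}h_T$ on sets $S$ of size $k$. Its terms are orthogonal. Writing $v_j=\mathbb Eh_T^2$ for $|T|=j$, we have $\sigma_k^2=\sum_{j\ge1}\binom kjv_j$.

Let $p_j=\binom kj/\binom mj$. For $|T|=j$, the coefficient of $h_T$ in $Y_k$ is

$$\frac{p_jm}k\quad\text{if }1\in T,\qquad -\frac{p_jm}k\cdot\frac j{m-j}\quad\text{if }1\notin T .$$

Subtracting the conditional expectation removes the term $T=\{1\}$. The remaining squared norm is $\sum_{j\ge1}q_j\binom kjv_j$, where

$$q_1=\frac1{k(m-1)},\qquad q_j=\frac{m^2}{k^2}\cdot\frac{j\,p_j}{m-j}\quad(j\ge2).$$

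We check that $q_j\le4/(m-k)$. This is clear for $j=1$. If $k\le m/2$ and $j\ge2$, then $p_j\le(k/m)^j$ gives $q_j\le j2^{2-j}/(m-k)\le2/(m-k)$.

Suppose $k>m/2$. The number $p_j(m-k)/(m-j)$ is the probability that $j+1$ is the first index missing from a random $k$-subset. These probabilities are nonincreasing in $j$ and sum to one, so this one is at most $1/(j+1)$. Hence $q_j\le4/(m-k)$.

The last claim follows from $\sum_{k<m}(k(m-k))^{-1/2}\le\pi$.

(b) Condition on $z_1$. For $k\ge2$, the contribution to $m\phi$ from coalitions of size $k-1$ is a U-statistic of order $k-1$ in $m-1$ points, with kernel bounded by $\beta/k$. By [Hoe63, Section 5], its centered version is sub-Gaussian with parameter

$$\frac\beta k\Big\lfloor\frac{m-1}{k-1}\Big\rfloor^{-1/2}\le\beta\sqrt{\frac2{km}} .$$

By Hölder's inequality, sub-Gaussian parameters add, even for dependent variables. Their sum is at most $2\sqrt2\,\beta$, which gives the tail bound. ∎

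## C Oscillating Potentials

Let $\tau_j(k)=\max(0,1-|\log_4k-j|)$ for $j\ge0$. These weights sum to one over $j$. Fix frequencies $1\le\omega_j\le2\pi\,2^j$. For $S\in\{0,1\}^k$ with mean $\bar x$, define

$$U(S)=\frac12+\frac12\sum_j\tau_j(k)\,\frac{\sin(\omega_j\bar x)}{\omega_j},\qquad U(\emptyset)=\frac12 .$$

Adding a point changes $\bar x$ and the weights by $O(1/k)$, so $U$ is $O(1/k)$-deletion stable.

Let $G_k(p)=\mathbb EU(S)$ under Bernoulli$(p)$, so that $G_k'(p)=k(\Delta_k(1)-\Delta_k(0))$. For $\omega=O(\sqrt k)$, Taylor expansion gives

$$\begin{aligned}\frac d{dp}\,\mathbb Ee^{i\omega\bar x}&=k(e^{i\omega/k}-1)(1-p+pe^{i\omega/k})^{k-1}\\&=i\omega\,e^{i\omega p-\omega^2p(1-p)/2k}\big(1+O(k^{-1/2})\big).\end{aligned}$$

Hence, uniformly in $p$,

$$G_k'(p)=\frac12\sum_j\tau_j(k)\,e^{-\omega_j^2p(1-p)/2k}\cos(\omega_jp)+O(k^{-1/2}).\tag{7}$$

The normalized price gap between the points $1$ and $0$ is $\Gamma_m(p)=\sum_k\pi_{m,k}G_k'(p)$. These functions are uniformly bounded. If $\Phi_U$ is constant, universality requires $\Gamma_m\to0$ in measure on $(0,1)$.

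*Proof of Proposition 3.4(a).* Take $\omega_j=2\pi\,2^j$, so that $|U-\frac12|=O(k^{-1/2})$. At a dyadic rational $p$, we have $\cos(\omega_jp)=1$ for all large $j$. Also $\omega_j^2/k\le16\pi^2$ whenever $\tau_j(k)>0$. By (7), $\liminf_kG_k'(p)>0$, and so the Shapley gap does not tend to zero. ∎

*Proof of necessity in Theorem 3.3.* Suppose $\eta_m\not\to0$. Then there are $\varepsilon>0$ and indices $J=J(m)$ with $\sum_k\pi_{m,k}\tau_J(k)\ge\varepsilon$ along a subsequence. We may assume that $J$ is either bounded or tends to infinity.

If $J$ is bounded, some fixed $k_*$ has $\pi_{m,k_*}\not\to0$. The potential $\bar x\cdot\mathbf 1\{|S|=k_*\}$ then has all the required properties, and its gap is $\pi_{m,k_*}$.

If $J\to\infty$, use the frequencies $\omega_j=2\pi\,2^j$. Integration by parts gives, uniformly in $j$ and $a\in[0,8\pi^2]$,

$$\int_0^1e^{-ap(1-p)}\cos(\omega_jp)\cos(\omega_Jp)\,dp=\frac{\mathbf 1\{j=J\}}2\int_0^1e^{-ap(1-p)}\,dp+O(2^{-J}).$$

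Apply this with (7) for $k\ge k_0$, and use the Riemann–Lebesgue lemma for $k<k_0$. Along the subsequence,

$$\int_0^1\Gamma_m(p)\cos(\omega_Jp)\,dp\ge\tfrac14e^{-2\pi^2}\varepsilon-O(k_0^{-1/2})-o(1).$$

For large $k_0$, the right side stays bounded away from zero. Since the $\Gamma_m$ are uniformly bounded, they do not tend to zero in measure. ∎

*Proof of Proposition 3.4(b).* Choose $\zeta\in(2\gamma,1)$, and put $q=\zeta/(2\gamma)>1$ and $\Omega_l=2^{\zeta q^l}$. Let $\omega_0=1$, and let $\omega_j=\Omega_l$ for $q^l\le j<q^{l+1}$. Then $4^{\gamma j}\le\omega_j\le2^{\zeta j}$. So $|U-\frac12|=O(k^{-\gamma})$, and the exponential factors in (7) tend to one.

Let $m_l=\lfloor4^{q^l}\rfloor$. For the Shapley weights, (7) gives

$$H_{m_{l+1}}\Gamma_{m_{l+1}}(p)-H_{m_l}\Gamma_{m_l}(p)=(H_{m_{l+1}}-H_{m_l})\big(\tfrac12\cos(\Omega_lp)+o(1)\big).$$

Since $H_{m_{l+1}}/H_{m_l}\to q>1$, convergence of $\Gamma_m(p)$ forces convergence of $\cos(\Omega_lp)$.

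Suppose this happened on a set $A$ of positive measure. By the Riemann–Lebesgue lemma, the limit would be zero almost everywhere on $A$. The same lemma gives $\int_A\cos^2(\Omega_lp)\,dp\to|A|/2$, a contradiction. ∎

## D Proof of Proposition 4.2

Let $|S|=k-1$, $w=w_{S\cup\{z\}}$, $w'=w_{S\cup\{z'\}}$ and $g=\ell(\cdot,z)-\ell(\cdot,z')$. Adding the strong convexity inequalities at the two minimizers gives

$$\lambda k\,\|w-w'\|^2\le g(w')-g(w).\tag{8}$$

In particular, $\|w-w'\|\le2K/(\lambda k)$.

Exchanging a training point with an independent test point, as in [BE02], bounds the expected gap between population and empirical loss by $2K^2/(\lambda k)$. The expected minimum of the empirical objective is at most the minimum of the population objective. Strong convexity of the latter then gives

$$\mathbb E_{S\sim\mathcal D^k}\|w_S-w_{\mathcal D}\|^2\le\frac{4K^2}{\lambda^2k}.$$

Since $V$ is Lipschitz, this is a scaling law with $r=0$, uniform in $\mathcal D$.

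Now suppose $\ell(\cdot,z)$ and $\ell(\cdot,z')$ are Fréchet differentiable at $w_{\mathcal D}$, with gradients $\psi(z)$ and $\psi(z')$. The subgradients of a continuous convex function converge in norm to its gradient as one approaches a point of Fréchet differentiability. So the Lipschitz constant of $g$ on shrinking balls around $w_{\mathcal D}$ tends to $\|\psi(z)-\psi(z')\|$.

Both $w$ and $w'$ tend to $w_{\mathcal D}$ in probability, because each is within $O(1/k)$ of the minimizer for an i.i.d. sample. By (8) and bounded convergence,

$$\limsup_k\,k\,|\Delta_k(z)-\Delta_k(z')|\le\frac{\operatorname{Lip}(V)}\lambda\,\|\psi(z)-\psi(z')\|.$$

The Hilbert space is separable, so for almost every $z$ the vector $\psi(z)$ lies in the support of the law of $\psi$. Every such $z$ has substitutes. ∎
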